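# Achieving SK Capacity without an Authenticated Channel: When Can the Terminals Tell Who Has Talked?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secret key (SK) generation from a finite memoryless multiterminal source when an active adversary controls the public channel. All terminals want the key, and a prescribed subset may talk. For an adversary without side information, we give a single-letter characterization of the tradeoff between the key rate and the exponents of the probabilities that one terminal accepts although another never spoke. The exponents are measured outside a set of source sequences of vanishing probability. This exclusion is unnecessary for linear sources, and for any source when the key rate is positive and the exponents are small enough. One round of random binning is optimal. For an adversary with arbitrary finite-valued memoryless side information, we prove an all-or-nothing theorem for any number of terminals. The capacity is zero if she can simulate the talkers on one side of a cut, and otherwise equals the capacity with an authenticated channel. This yields sources for which one talker suffices with authentication, while without it every terminal must talk to obtain any positive rate.

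## I. Introduction

In the multiterminal source model of Csiszár and Narayan [1], $m\ge2$ terminals observe the components of a memoryless source and use public discussion to agree on an SK. When the eavesdropper has no side information, the largest key rate is known [1], [2], even if only a prescribed set of terminals may talk [3]. Mukherjee, Kashyap and Sankarasubramaniam [4] asked when capacity can be attained only if every terminal talks. For $m\ge3$, they showed that this is so whenever the singleton partition is the unique minimizer in the capacity formula. They proved the converse for $m=3$ and conjectured it in general, but counterexamples were found later [5], [6].

These results assume an authenticated channel: everyone hears the same messages and knows who sent them. Without that assumption, an adversary can cut a terminal off, speak in its name, and tell different stories to different listeners. We therefore ask: *when, and at what cost in key rate, can the terminals be sure that everyone who should have talked really did?*

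For two terminals, Maurer and Wolf [7] proved that an active adversary either reduces the capacity to zero or does not reduce it at all. Their criterion, called simulatability, can be checked by linear programming [8]. Bounds on impersonation probabilities in terms of mutual information go back to Simmons [9] and Maurer [10], and exponent tradeoffs have been found for several models with one sender and one verifier [11], [12]. A new difficulty arises with three or more terminals. Their observations may be pairwise independent, so that no terminal can check another on its own. They must then help each other, and the adversary can use that help to build her forgery. Under computational assumptions, Barak et al. [13] showed that such an adversary can be limited to splitting the parties into disjoint groups. We know of no earlier capacity result for general sources with $m\ge3$ and an unbounded active adversary.

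The paper is organized as follows. Section II sets up the model. In Section III, the adversary has no side information, and we determine the region of key rates and impersonation exponents, the latter measured on a set of source sequences of probability tending to one. In Section IV, we allow side information and prove the all-or-nothing theorem for every $m$ and every set of talkers. Section V evaluates the region of Section III when all terminals talk. There the condition of [4] acquires an exact operational meaning: for $m\ge3$ and positive capacity, it holds iff the initial cost of verifying that everyone talked takes its smallest possible value.

## II. Preliminaries

Logarithms are to base 2, $[m]=\{1,\ldots,m\}$, and $r(S)=\sum_{i\in S}r_i$. The source consists of $n$ i.i.d. copies of finite-valued random variables (rvs) $(X_1,\ldots,X_m,Z)$. Terminal $i$ observes $X_i^n$, and the adversary observes $Z^n$. We write $X_S=(X_i:i\in S)$, with alphabet $\mathcal X_S$ and distribution $p_S$, and put $p=p_{[m]}$. Entropy under a distribution $Q$ is denoted by $H_Q$. A non-empty set $T\subseteq[m]$ of *talkers* is fixed, and we may assume that $1\in T$. The other terminals are silent. Let $T_j=T\cup\{j\}$.

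A *protocol* has finitely many slots. Slot $t$ has a finite alphabet and belongs to a terminal $i_t\in T$. Each terminal keeps its own *copy* of the transcript. In its own slot, a terminal emits and records a function of its observation, its copy so far, and fresh private coins. After the last slot, terminal $i$ computes in the same way an output $K_i\in\mathcal K\cup\{\perp\}$. It *accepts* if $K_i\ne\perp$. Fresh coins entail no loss of generality, since earlier coins can be resampled given the observation and the copy.

In an *attack*, the adversary repeatedly picks a terminal and advances it by one slot. If the slot belongs to that terminal, she receives its message. Otherwise, she decides what is written in its copy. A terminal that is not advanced to the end outputs $\perp$. Her *view* $\Gamma$ consists of $Z^n$, her coins, all messages and, at the end, the list of accepting terminals. An attack is *confined to* $B$ if it advances only terminals in $B$. The *passive* attack relays every message faithfully, and we denote its transcript by $\mathbf F$.

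**Definition 1.** An attack is *$\epsilon$-harmless* if $(K_1,\ldots,K_m,\Gamma)$ changes by at most $\epsilon$ in total variation when the outputs of all accepting terminals are replaced by a single rv that is uniform on $\mathcal K$ and independent of $\Gamma$. A protocol is *passively $\epsilon$-secure* if the passive attack is $\epsilon$-harmless and makes all terminals accept with probability at least $1-\epsilon$. It is *actively $\epsilon$-secure* if, in addition, every attack is $\epsilon$-harmless.

The capacity $C_{\rm p}(T)$ is the supremum of the rates $R$ such that, for every $\epsilon>0$ and all large $n$, some passively $\epsilon$-secure protocol has $\log|\mathcal K|\ge n(R-\epsilon)$. The capacity $C_{\rm a}(T)$ is defined likewise with active security. For constant $Z$, it is known [1], [2] that
$$C_{\rm p}([m])=\mathbf I(X_{[m]})\triangleq\min_{\mathcal P}\Delta(\mathcal P),\qquad \Delta(\mathcal P)=\frac{\sum_{A\in\mathcal P}H(X_A)-H(X_{[m]})}{|\mathcal P|-1}.\tag{1}$$
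Here and below, $\mathcal P$ ranges over the partitions of $[m]$ with at least two cells.

**Definition 2.** Let $R\ge0$, and let $\mathbf E=(E_{kj}:k\in T,\ j\ne k)$ be non-negative. The pair $(R,\mathbf E)$ is *achievable* if, for every $\epsilon>0$ and all large $n$, there are an actively $\epsilon$-secure protocol with $\log|\mathcal K|\ge n(R-\epsilon)$ and a set $\mathcal G\subseteq\mathcal X_{[m]}^n$ of probability at least $1-\epsilon$ such that
$$\Pr[\,j\text{ accepts},\ X_{[m]}^n\in\mathcal G\,]\le2^{-n(E_{kj}-\epsilon)}$$
for all $k,j$ and every attack that never advances $k$. The pair is *strictly achievable* if we can take $\mathcal G=\mathcal X_{[m]}^n$.

Two comments are in order. First, $\mathcal G$ does not depend on the attack. Excluding its complement is in the spirit of the typical authentication rate of [12]. Second, keys are not put to use until the protocol is over, but it would not matter if each terminal announced at once whether it accepted. The adversary could guess these $m$ bits, which changes all error bounds by a factor of at most $2^m$.

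We use the method of types, Slepian–Wolf coding, and the following form of privacy amplification (see [1], [14]). Let $(A^n,Z^n)$ be i.i.d., let $F$ be a function of $A^n$ with at most $2^{nr+O(1)}$ values, and let $0\le R<H(A|Z)-r$. Then some $\lfloor nR\rfloor$-bit function of $A^n$ is, up to $o(1)$ in total variation, uniform and independent of $(F,Z^n)$.

**Lemma 1.** *(a) For a passively $\epsilon$-secure protocol, one can define a uniform $K^*$, independent of $(\mathbf F,Z^n)$, that equals all $m$ passive outputs with probability at least $1-2\epsilon$.*

*(b) An attack is $2\epsilon$-harmless if one can define a view $\Gamma'$ and a uniform $K^*$ independent of it such that, with probability at least $1-\epsilon$, $\Gamma=\Gamma'$ and every accepting terminal outputs $K^*$.*

*Proof.* For (a), the tuple $(K_1,\ldots,K_m,\mathbf F,Z^n)$ is within $2\epsilon$ of $(K^*,\ldots,K^*,\mathbf F,Z^n)$. Take a maximal coupling given $(\mathbf F,Z^n)$. For (b), both tuples in Definition 1 are within $\epsilon$ of the tuple built from $\Gamma'$ and $K^*$. ∎

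## III. Impersonation Exponents

In this section, $Z$ is constant. For $E\ge0$, define
$$\eta(E)=\max\{H(X_S)-H_Q(X_S)-D(Q\|p):\ S\subseteq[m],\ D(Q\|p)\le E\}.$$
By continuity, $\eta(E)\to0$ as $E\to0$. If every $X_S$ is uniform on its support, then $H(X_S)-H_Q(X_S)=D(Q_S\|p_S)\le D(Q\|p)$, so $\eta\equiv0$. This covers all *linear sources*, in which each $X_i$ is a linear function of a uniform vector over a finite field.

**Theorem 2.** *Let $Z$ be constant. A pair $(R,\mathbf E)$ is achievable iff there are numbers $(r_i:i\in T)$ such that*
$$r(T)\le H(X_T)-R\tag{2}$$
*and, for all $j\in[m]$ and all non-empty $U\subseteq T\setminus\{j\}$,*
$$r(U)\ge H(X_U|X_{T_j\setminus U})+\max_{k\in U}E_{kj}.\tag{3}$$
*Every such pair is achieved by a protocol in which each talker sends one deterministic function of its own observation. The pair is strictly achievable if also $R\ge\eta(\max_{k,j}E_{kj})$.*

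At $\mathbf E=0$, this is the linear program of Gohari and Anantharam [3]. Since our converse uses only passive security, we have the following consequence.

**Corollary 1.** *If $Z$ is constant, then $C_{\rm a}(T)=C_{\rm p}(T)$ for every $T$.*

Before the proof, consider three talkers, with $X_1,X_2$ independent uniform bits and $X_3=X_1\oplus X_2$. No two terminals are correlated. Nevertheless, with all exponents equal to $E$, the pair $(R,E)$ is strictly achievable iff $2R+3E\le1$ (see Proposition 9).

*Proof of Theorem 2, "only if" part.* Take a protocol as in Definition 2, with $\epsilon<1/4$. Extend its passive transcript to $\bar{\mathbf F}$ by letting terminal 1 announce $K_1$, and then letting each talker announce its observation. Put
$$\rho_i=\sum_{t:\,i_t=i}I(\bar F_t;X_i^n|\bar F^{t-1}).$$
If $i_t\in B$, then $I(\bar F_t;X_B^n|\bar F^{t-1})=I(\bar F_t;X_{i_t}^n|\bar F^{t-1})$. In particular, $\rho(T)=I(\bar{\mathbf F};X_T^n)=nH(X_T)$.

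Fix $j,U$ as in (3), and let $B=T_j\setminus U$. We have $I(\bar{\mathbf F};X_B^n)=nI(X_T;X_B)=\rho(T)-nH(X_U|X_B)$. Expanding the left side by the chain rule gives
$$\rho(U)-nH(X_U|X_B)=\sum_{t:\,i_t\in U}I(\bar F_t;X_B^n|\bar F^{t-1})\ \ge\ \phi+\mathbb 1[1\in U]\,I(K_1;X_j^n|\mathbf F),\tag{4}$$
where $\phi$ is the part of the sum that comes from the original slots.

We bound $\phi$ by a hypothesis testing argument, as in [10]. Consider the attack that relays messages faithfully within $B$, advances nobody else, and draws each message of $U$ from the passive conditional distribution of $F_t$ given $F^{t-1}$. Let $P$ and $\tilde P$ be the distributions of $(X_B^n,\mathbf F,K_j)$ under the passive attack and under this one. By the chain rule, $D(P\|\tilde P)=\phi$.

Let $\mathcal A$ be the event that $j$ accepts and $\Pr[X_{[m]}^n\in\mathcal G\mid X_B^n]\ge1/2$. Then $P(\mathcal A)\ge1-3\epsilon$. The attack depends on the source only through $X_B^n$, so $\tilde P(\mathcal A)\le2\cdot2^{-n(E_{kj}-\epsilon)}$ for each $k\in U$. Data processing now yields
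$$\phi\ge(1-3\epsilon)\bigl(n(E_{kj}-\epsilon)-1\bigr)-1.$$

Next, if $1\in U$, then Lemma 1(a) and Fano's inequality give
$$\begin{aligned}I(K_1;X_j^n|\mathbf F)&\ge I(K_1;K_j|\mathbf F)\\&\ge H(K^*|\mathbf F)-H(K^*|K_1)-H(K^*|K_j)\ \ge\ (1-4\epsilon)\log|\mathcal K|-2.\end{aligned}$$
Thus, by (4), the numbers $r_i=\rho_i/n-R\,\mathbb 1[i=1]$ satisfy (2), and satisfy (3) up to $O(\epsilon+1/n)$. They are bounded, so we may take a limit point as $n\to\infty$ and $\epsilon\to0$. ∎

For the "if" part, we show that the binning scheme of [1], run at the rates $r_i$, authenticates itself. The adversary sees the bin indices and may alter any of them, so we need a bound that holds for all alterations at once.

Fix $r$ satisfying (2) and (3), and a small $\delta>0$. Increase each $r_i$, $i\in T$, by $\delta$, and set $r_i=0$ for $i\notin T$. Write
$$g(S)=H(X_S)-r(S),\qquad g_Q(S)=H_Q(X_S)-r(S).$$
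For a given $j$, write $V=T_j$ and $\sigma(S)=g(S)-g(V)$. Then $\sigma(V)=0$, and (3) says that
$$\sigma(S)\ge\delta+\max_{k\in V\setminus S}E_{kj}\qquad\text{for }j\in S\subsetneq V.\tag{5}$$
Moreover,
$$g(S)\ge R-m\delta\qquad\text{for }\emptyset\ne S\subseteq V.\tag{6}$$
Indeed, $g(V)\ge g(T)\ge R-m\delta$ by (2). If $j\in S$, then $g(S)\ge g(V)$. Otherwise $S\subseteq T$, and (5), applied to a member of $S$ in place of $j$, gives $g(S)\ge g(T)$.

Let $\tau=\delta/4$. Call a type, or a sequence of that type, *typical* if all its marginal entropies are within $\tau$ of those of the source. A *configuration* is a tuple $(j,B,W,Q,Q')$ in which $j\in W\subseteq B\subseteq V$, $Q$ is a type on $\mathcal X_B$, and $Q'$ is a typical type on $\mathcal X_V$.

Consider maps $f_i:\mathcal X_i^n\to\{1,\ldots,\lceil2^{nr_i}\rceil\}$, and let $f$ denote their componentwise action. For a configuration and index vectors $a=(a_i:i\in B)$ and $b=(b_i:i\in V)$, let $N(a,b)$ be the number of pairs $(x,y)$, of types $Q$ and $Q'$ respectively, such that
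$$\{i\in B:x_i=y_i\}=W,\qquad f(x)=a,\qquad f(y)=b.$$
The next lemma is proved in Appendix A.

**Lemma 3.** *For all large $n$, there are maps $f_i$ such that, for every configuration and all $a,b$,*
$$N(a,b)\le\mathrm{poly}(n)\,2^{n(g_Q(B)-\psi)}.$$
*Here $\psi$ is the minimum, over $S\subseteq B$ and $\emptyset\ne A\subseteq V$, of the quantities*
$$g_Q(S)+g_{Q'}(W)-g_{Q'}(V)\qquad\text{and}\qquad g_Q(W\cup S)+g_{Q'}(A)-g_{Q'}(V).\tag{7}$$

*Proof of Theorem 2, "if" part.* Each talker sends $F_i=f_i(X_i^n)$. If $R>0$, take $\delta<R/(m+1)$. Privacy amplification then gives a function $\kappa(X_T^n)$ of $\lfloor n(R-(m+1)\delta)\rfloor$ bits that is asymptotically uniform and independent of $\mathbf F$. If $R=0$, let $|\mathcal K|=1$.

Suppose that terminal $j$ ends with the copy $b$, where we put $b_j=1$ if $j$ is silent. A *candidate* is a typical $y\in\mathcal X_V^n$ with $y_j=X_j^n$ and $f(y)=b$. The terminal outputs $\kappa(y_T)$ for the first candidate, or $\perp$ if there is none. Let $\mathcal G$ be the set of typical sequences. Its probability tends to one, and on it all terminals accept under the passive attack.

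Consider an attack in which only terminals of $B$ speak, where $j\in B\subseteq V$. Given the adversary's coins, $b$ is a function of $a=f(X_B^n)$. Say that a configuration *occurs* if $X_B^n$ has type $Q$ and terminal $j$ has a candidate of type $Q'$ that agrees with $X_B^n$ exactly on $W$. There are at most $2^{m+nr(B)}$ values of $a$. Each sequence of type $Q$ has probability $2^{-n(H_Q(X_B)+D_Q)}$, where $D_Q=D(Q\|p_B)$. By Lemma 3, the configuration therefore occurs with probability at most
$$\mathrm{poly}(n)\,2^{-n(D_Q+\psi)}.$$
Suppose that, for some $\lambda\ge0$,
$$D_Q+H_Q(X_S)\ge H(X_S)-\lambda-\tau\qquad\text{for all }S\subseteq B.\tag{8}$$
Add $D_Q$ to the quantities in (7), and use (6), (8) and the typicality of $Q'$. The first quantity becomes at least $\sigma(W)-2\tau$ if $S=\emptyset$, and at least $\sigma(W)+R-\lambda-m\delta-3\tau$ otherwise. The second becomes at least $\sigma(W\cup S)+R-\lambda-m\delta-3\tau$. Hence
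$$D_Q+\psi\ \ge\ \min\Bigl\{\sigma(W),\ \min_{W\subseteq S\subseteq B}\sigma(S)+R-\lambda-m\delta\Bigr\}-3\tau.\tag{9}$$
There are only polynomially many configurations, and every typical $Q$ satisfies (8) with $\lambda=0$.

We deal with the exponents first. If $k$ is never advanced, take $B=V\setminus\{k\}$. By (5), the right side of (9) is at least $E_{kj}-(m+1)\delta$ whenever $\lambda\le R$. For small $\delta$, this gives the bound required on $\mathcal G$.

For strict achievability, let $E_{\max}=\max E_{kj}$. The types with $D_Q>E_{\max}$ have total probability at most $\mathrm{poly}(n)2^{-nE_{\max}}$. Any other $Q$ extends, via the conditional distribution of the source given $X_B$, to a distribution on $\mathcal X_{[m]}$ with the same divergence. It therefore satisfies (8) with $\lambda=\eta(E_{\max})\le R$, and the same bound applies.

It remains to prove active security, which is trivial when $|\mathcal K|=1$. Let $R>0$, and take $B=V$ and $\lambda=0$. A candidate other than $X_V^n$ has $W\ne V$, so the right side of (9) is at least $\delta-3\tau>0$. Thus, uniformly over attacks, with probability $1-o(1)$ the source is typical and no terminal has a false candidate. In that event, a terminal accepts iff it ends with the copy $\mathbf F$, and it then outputs $\kappa(X_T^n)$.

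Let $\Gamma'$ be the view in which the list of accepting terminals is replaced by the list of those that end with the copy $\mathbf F$. This is a function of $\mathbf F$ and the adversary's coins. Couple $\kappa(X_T^n)$ with a uniform $K^*$ independent of both, and apply Lemma 1(b). ∎

For $R<\eta(E_{\max})$, Theorem 2 gives only an outer bound on the strictly achievable pairs. We do not determine those pairs here.

## IV. Adversaries with Side Information

Now let $Z$ be arbitrary. No formula for $C_{\rm p}(T)$ is known in this generality, but we can still determine the effect of losing authentication.

Following [7], say that $X_U$ is *simulatable* with respect to $X_B$ if some channel with input $Z$ has an output $\tilde X_U$ such that $(X_B,\tilde X_U)$ is distributed as $(X_B,X_U)$. Call a non-empty set $B\subseteq[m]$ *isolable* if $T\setminus B\ne\emptyset$ and $X_{T\setminus B}$ is simulatable with respect to $X_B$. For each $B$, this is a single-letter linear feasibility problem. The *size* of a protocol is the number of its samples plus the number of its transcript bits. Implied constants may depend on the source.

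**Theorem 4.** *If some set is isolable, then $C_{\rm a}(T)=0$. Otherwise, $C_{\rm a}(T)=C_{\rm p}(T)$. In the latter case, if $C_{\rm p}(T)>0$, any passively $o(1)$-secure sequence of protocols of size $\mathrm{poly}(n)$ can be made actively $o(1)$-secure, with the same key length, by appending a subprotocol of size $\mathrm{polylog}(n)$.*

For $m=2$ and $T=[2]$, the dichotomy is the theorem of Maurer and Wolf [7]. Before proving the general case, we show that it can change the answer to the question of [4] completely.

**Proposition 5.** *For every $m\ge3$, there is a source with*
$$C_{\rm p}(\{m\})=C_{\rm p}([m])=C_{\rm a}([m])=\tfrac14,\qquad C_{\rm a}(T)=0\ \text{ for all }T\ne[m].$$

*Proof.* Let $A_1,\ldots,A_{m-1}$ be independent uniform bits. Pass each $A_i$ through two independent erasure channels with erasure probability $1/2$, obtaining $Y_i$ and $Y_i'$. Regard $Y$ and $Y'$ as vectors in $\mathbb Z_3^{m-1}$. Let $\xi_1,\ldots,\xi_m\in\mathbb Z_3^{m-1}$ be uniform subject to $\sum_i\xi_i=Y'$. Any $m-1$ of these shares are uniform and independent of $(A,Y,Y')$. Set
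$$X_i=(A_i,\xi_i)\ \ (i<m),\qquad X_m=(Y,\xi_m),\qquad Z=(\xi_1,\ldots,\xi_m).$$

If terminal $m$ announces its erasure pattern, privacy amplification gives it independent keys of rate $1/4$ with each of the others. It then broadcasts the sum of the first key with each remaining key. Conversely, the conditional mutual information bound of [15], [16], applied with terminals $2,\ldots,m$ merged, gives $C_{\rm p}([m])\le I(A_1;Y_1|Y_1')=1/4$.

Let $T=[m]$, and suppose that $B$ is isolable. If $m\in B$, pick $i\notin B$. The forged $\tilde A_i$ must equal $Y_i$ whenever $Y_i$ is not erased, which is impossible when $Y_i'$ is erased. If $m\notin B$, pick $i\in B$, and let $\tilde Y'$ be the sum of the true shares of $B$ and the forged shares. The adversary can compute $(\tilde Y,\tilde Y')$, yet $I(A_i;\tilde Y_i,\tilde Y_i')=3/4>1/2=I(A_i;Z)$, a contradiction. So $C_{\rm a}([m])=1/4$ by Theorem 4.

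Finally, let $T\ne[m]$. If $m\notin T$, choose $j<m$ with $T\ne\{j\}$. Then $\{j\}$ is isolable, because $X_1,\ldots,X_{m-1}$ are independent. If $m\in T$ and $u\notin T$, then $[m]\setminus\{u,m\}$ is isolable: simulate $X_m$ by $Y'$ together with a fresh uniform share. ∎

The proof of Theorem 4 rests on a protocol that detects absent talkers. For $j\in B\subsetneq T_j$, a *$(j,B)$-test with error $\epsilon$* is a protocol in which $j$ accepts with probability at least $1-\epsilon$ under the passive attack, and with probability at most $\epsilon$ under every attack confined to $B$.

In what follows, each appended subprotocol uses samples that are used nowhere else, and the outcome of a test never affects a message. We first convert a test into a way of authenticating a string. We use two runs per bit, as in Lamport's signatures [17].

**Lemma 6.** *Let $j,k\in B\subseteq T_j$ be distinct, and let a $(j,B\setminus\{k\})$-test with error $\epsilon$ be given. Suppose that, at some slot of a protocol, $k$ and $j$ form $\ell$-bit strings $M$ and $\hat M$. Appending $2\ell$ runs of the test gives $j$ a check with the following properties.*

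*(a) Under the passive attack, $\Pr[M=\hat M\text{ and the check fails}]\le\ell\epsilon$.*

*(b) Under any attack confined to $B$, except with probability $2\ell\epsilon$, the check passes only if $k$ forms $M$ and $M=\hat M$.*

*Proof.* Index the runs by $(t,c)\in[\ell]\times\{0,1\}$. Terminal $k$ takes part in run $(t,c)$ if $M_t=c$, and otherwise fills its slots in that run with constants. The check passes if $j$ accepts in every run $(t,\hat M_t)$. Part (a) is a union bound.

For (b), fix $(t,c)$ and an attack on the whole protocol. We derive an attack on run $(t,c)$ alone. The new adversary generates all other samples and coins herself, and simulates everything outside this run. She plays $k$ within the run by using constants, and stops if the simulated $k$ forms a string with $M_t=c$. Her attack is confined to $B\setminus\{k\}$, and the simulation is exact unless she stops. So, with probability at most $\epsilon$, terminal $j$ accepts in run $(t,c)$ although $k$ never forms such a string. Sum over $(t,c)$. ∎

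The next lemma is the main step. It says that if the adversary can pass every test by interacting with the terminals of $B$, then she can simply isolate a subset of $B$.

**Lemma 7.** *Let $j\in B\subsetneq T_j$, and suppose that no $B'$ with $j\in B'\subseteq B$ is isolable. Then, for every $\epsilon\in(0,1/2)$, there is a $(j,B)$-test with error $\epsilon$ and size $\mathrm{polylog}(1/\epsilon)$.*

*Proof.* We use induction on $|B|$. Let $U=T\setminus B$. The distributions of $(X_B,\tilde X_U)$ obtainable from $Z$ form a compact convex set that does not contain the true distribution. Hence there is a real function $w$ with
$$\alpha\triangleq\mathbb E\,w(X_B,X_U)\ >\ \beta\triangleq\mathbb E\Bigl[\max_u\mathbb E[w(X_B,u)\mid Z]\Bigr].$$
Say that a pair of sequences of length $\nu$ *scores well* if the average of $w$ along it is at least $(\alpha+\beta)/2$. By Hoeffding's inequality, $(X_B^\nu,X_U^\nu)$ scores well with probability $1-e^{-\Omega(\nu)}$.

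On the other hand, let $u^*$ be generated from $Z^\nu$ and independent randomness. Given $(Z^\nu,u^*)$, the terms in the score of $(X_B^\nu,u^*)$ are independent, and the $t$-th has mean at most $\max_u\mathbb E[w(X_B,u)\mid Z=Z_t]$. Apply Hoeffding's inequality to these upper bounds, and then conditionally to the terms. It follows that $(X_B^\nu,u^*)$ scores well with probability at most $2e^{-\Omega(\nu)}$.

The test has three steps. When $B=\{j\}$, the last two are empty, which starts the induction.

1. The terminals in $U$ announce $X_U^\nu$. Let $u_i$ be the copy of this announcement held by $i\in B$.
2. Each $k\in B\setminus\{j\}$ announces $M_k=(u_k,X_k^\nu)$, encoded in $\ell=O(\nu)$ bits. Let $\hat M_k$ be the copy held by $j$.
3. For each such $k$, Lemma 6 is applied to $M_k$ and $\hat M_k$, using a $(j,B\setminus\{k\})$-test with error $\epsilon'$ from the induction hypothesis.

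Terminal $j$ accepts if all checks in Step 3 pass, every reported $u_k$ equals $u_j$, and $u_j$ scores well with $X_j^\nu$ and the reported observations.

Consider an attack confined to $B$. Except with probability $2m\ell\epsilon'$, acceptance implies that every report is genuine. Then all the copies $u_i$, $i\in B$, are equal. In particular, they equal the one that was completed first, say $u^*$. No terminal of $B$ speaks before completing Step 1, so the adversary chose $u^*$ before hearing any message. Acceptance now requires $(X_B^\nu,u^*)$ to score well, which has probability at most $2e^{-\Omega(\nu)}$.

Under the passive attack, $j$ rejects with probability at most $e^{-\Omega(\nu)}+m\ell\epsilon'$. Take $\nu=O(\log(1/\epsilon))$ large enough and $\epsilon'=\epsilon/(4m\ell)$. The size is polylogarithmic by induction. ∎

Suppose next that, at some slot, each terminal $i$ takes as an $\ell$-bit string $M_i$ its copy of a fixed part of the transcript. A *confirmation* of that part, with error $\epsilon$, is an appended subprotocol that depends on the past only through these strings, and in which each terminal passes or fails. We require that, except with probability $\epsilon$:

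- under the passive attack, all terminals pass;
- under any attack, if $j$ passes, then every talker $k$ has formed $M_k=M_j$.

If no set is isolable, Lemma 7 provides $(j,T_j\setminus\{k\})$-tests for all $j$ and all $k\in T\setminus\{j\}$. Apply Lemma 6 with $B=T_j$ to each such pair. Confinement to $T_j$ is no restriction, since the other terminals never speak. We obtain a *bitwise confirmation* of size $\ell\cdot\mathrm{polylog}(\ell/\epsilon)$.

We also need a way to compare an attack with the passive one. Let $\Pi$ be a subprotocol. Its samples and coins determine its passive transcript $\mathbf F$ and its passive outputs. Given an attack, the *replay* of $\Pi$ is the experiment in which the owner of slot $t$ of $\Pi$ emits $F_t$, and each terminal takes its passive output from $\Pi$, whatever its copy says.

Suppose that, in either experiment, all talkers complete $\Pi$ with the same copy. By induction on $t$, that copy is $\mathbf F$. The real experiment and the replay then agree in all messages and copies. They also agree in the $\Pi$-output of every terminal whose copy is $\mathbf F$.

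**Lemma 8.** *Let $\Pi$ be passively $\epsilon$-secure. Append a confirmation of its transcript with error $\epsilon'$, and let the terminals that fail output $\perp$. The resulting protocol is actively $(4\epsilon+2\epsilon')$-secure.*

*Proof.* Under the passive attack, all terminals accept with probability at least $1-\epsilon-\epsilon'$. Now fix any attack, and take $K^*$ for $\Pi$ from Lemma 1(a). Let $\mathcal M$ be the event that all talkers complete $\Pi$ with the same copy. Let $\Gamma'$ be the view that lists the passing terminals in place of the accepting ones.

In the replay, both $\mathcal M$ and $\Gamma'$ are determined by $(\mathbf F,Z^n)$ and by rvs independent of $\Pi$. They are therefore jointly independent of $K^*$. The event $\mathcal M$ is the same in the two experiments, and on it so is $\Gamma'$. Define $K^{**}=K^*$ on $\mathcal M$, and let $K^{**}$ be a fresh uniform rv otherwise. Then $K^{**}$ is uniform and independent of the real $\Gamma'$.

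Except with probability $2\epsilon+\epsilon'$, all passive outputs equal $K^*$ and the confirmation does not err. In that event, if a terminal passes, then $\mathcal M$ holds, the terminal's copy is $\mathbf F$, and it outputs $K^{**}$. In particular, $\Gamma=\Gamma'$. Apply Lemma 1(b). ∎

*Proof of Theorem 4.* Suppose that $B$ is isolable, and pick $j\in B$ and $k\in T\setminus B$. The adversary simulates $X_{T\setminus B}^n$ and runs the terminals of $T\setminus B$ herself. Against an actively $\epsilon$-secure protocol, her simulated output satisfies $\tilde K_k=K_j\ne\perp$ with probability at least $1-2\epsilon$. Since $\tilde K_k$ is a function of her view, harmlessness gives $1/|\mathcal K|\ge1-3\epsilon$. Hence $C_{\rm a}(T)=0$.

Now suppose that no set is isolable. As $C_{\rm a}(T)\le C_{\rm p}(T)$, we may assume that $C_{\rm p}(T)>0$.

Every rate $R<C_{\rm p}(T)$ is attained by passively $o(1)$-secure protocols of size $O(n)$ that never output $\perp$. Indeed, by Lemma 1(a) and Fano's inequality, some fixed protocol on $n_0$ samples has
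$$H(K_1|\mathbf F,Z^{n_0})-\max_jH(K_1|K_j)>n_0R.$$
Repeat it independently, let terminal 1 send a Slepian–Wolf bin index of its outputs, and apply privacy amplification. By Lemma 8, it thus suffices to confirm $\ell=\mathrm{poly}(n)$ bits with error $o(1)$ and size $\mathrm{polylog}(n)$. We bootstrap from a short key, as in [7], using Wegman–Carter tags [18].

Run a passive protocol $\Pi_1$ of the kind just described on $\lceil\log^2n\rceil$ fresh samples. Read its key as elements $s$ and $(\pi_k:k\in T)$ of a binary field of size $q=2^{\Omega(\log^2n)}$. Regard each string $M_i$ as a polynomial of degree less than $\ell$. Each talker $k$ announces the tag $M_k(s)+\pi_k$, computed with its own key. Then apply the bitwise confirmation, with error $1/n$, to the transcript of $\Pi_1$ together with the tags. Terminal $j$ passes if it passes there and each tag in its copy equals $M_j(s)+\pi_k$, computed with its own key. The size is $\mathrm{polylog}(n)$, and under the passive attack all terminals pass with probability $1-o(1)$.

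Suppose that $j$ passes under some attack, and that the bitwise confirmation does not err. Then all talkers have formed their strings, and they hold the same copy of $\Pi_1$ and of the tags as $j$. So the run agrees with the replay of $\Pi_1$.

By Lemma 1(a), at a cost of $o(1)$ in probability, we may replace all keys in the replay by one uniform key that is independent of the transcript and side information of $\Pi_1$. Each pad $\pi_k$ is used once, so all messages and copies are then independent of $s$. Two distinct strings $M_k$ and $M_j$ therefore satisfy $M_k(s)=M_j(s)$ with probability at most $\ell/q=o(1)$. A union bound over $k$ and $j$ completes the proof. ∎

## V. Singleton Partitions

We return to constant $Z$, and take $T=[m]$. The rates $r_i$ in Theorem 2 can then be eliminated in two natural cases. For a partition $\mathcal P$, the *total correlation* and the *dual total correlation* are
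$$\mathrm{TC}(\mathcal P)=\sum_{A\in\mathcal P}H(X_A)-H(X_{[m]}),\qquad \mathrm{DTC}(\mathcal P)=H(X_{[m]})-\sum_{A\in\mathcal P}H(X_A|X_{A^c}).$$

**Proposition 9.** *Let $Z$ be constant and $T=[m]$.*

*(a) Suppose that everyone verifies everyone, i.e., $E_{kj}=E$ for all $k\ne j$. Then $(R,E)$ is achievable iff, for all $\mathcal P$,*
$$(|\mathcal P|-1)R+|\mathcal P|E\le\mathrm{TC}(\mathcal P),\qquad R+|\mathcal P|E\le\mathrm{DTC}(\mathcal P).$$

*(b) Suppose that only terminal 1 verifies the others, i.e., $E_{k1}=E$ and all other exponents are zero. Then $(R,E)$ is achievable iff, for all $\mathcal P$,*
$$(|\mathcal P|-1)R+E\le\mathrm{TC}(\mathcal P),\qquad R+(|\mathcal P|-1)E\le\mathrm{DTC}(\mathcal P).$$

*Proof.* We use a theorem of Fujishige [19]. Let $h(\emptyset)=0$, and let $h(S)+h(S')\ge h(S\cup S')+h(S\cap S')$ whenever $S\cap S'\ne\emptyset$ and $S\cup S'\ne[m]$. Then some $r$ satisfies $r([m])=h([m])$ and $r(S)\le h(S)$ for all $S$ iff, for all $\mathcal P$,
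$$\sum_{A\in\mathcal P}h(A)\ge h([m]),\qquad\sum_{A\in\mathcal P}h(A^c)\ge(|\mathcal P|-1)\,h([m]).\tag{10}$$

By raising rates, we may assume equality in (2), so put $h([m])=H(X_{[m]})-R$. The constraints (3) then read $r(S)\le h(S)$ for non-empty proper $S$. Here $h(S)=H(X_S)-R-E$ in case (a), and $h(S)=H(X_S)-R-E\,\mathbb 1[1\in S]$ in case (b). Both functions satisfy the hypothesis, by the submodularity of entropy. Substituting them into (10) gives the result. ∎

Let $C(E)$ be the largest achievable rate in case (a), and let $\mathcal S$ be the partition of $[m]$ into singletons.

**Theorem 10.** *Let $Z$ be constant, $T=[m]$, $m\ge3$ and $\mathbf I(X_{[m]})>0$. There is a constant $\gamma\ge\frac m{m-1}$ such that, for all sufficiently small $E\ge0$,*
$$C(E)=\mathbf I(X_{[m]})-\gamma E,$$
*and $(C(E),E)$ is strictly achievable. Moreover, $\gamma=\frac m{m-1}$ iff $\mathcal S$ is the unique minimizer in (1).*

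*Proof.* By Proposition 9(a), $C(E)$ is the minimum of the finitely many lines
$$\Delta(\mathcal P)-\frac{|\mathcal P|}{|\mathcal P|-1}E\qquad\text{and}\qquad\mathrm{DTC}(\mathcal P)-|\mathcal P|E,$$
as long as this minimum is non-negative. For any cell $A$ of $\mathcal P$, the chain rule gives $\sum_{A'\ne A}H(X_{A'}|X_{A'^c})\le H(X_{A^c}|X_A)$. Hence
$$\mathrm{DTC}(\mathcal P)\ge\Delta(\{A,A^c\}).\tag{11}$$
The smallest intercept is therefore $\mathbf I(X_{[m]})$, and $-\gamma$ is the steepest slope among the lines with that intercept.

The first line for $\mathcal S$ has slope $-\frac m{m-1}$. Since $m\ge3$, every other line is strictly steeper. If $\mathcal S$ is the unique minimizer, then by (11) every other line has a larger intercept, so $\gamma=\frac m{m-1}$. If some other partition is a minimizer, its first line shows that $\gamma>\frac m{m-1}$. Finally, $C(E)\ge\eta(E)$ for small $E$, which gives strict achievability. ∎

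As an illustration, consider the pairwise independent network (PIN) model [20]. Each edge of a graph on $[m]$ carries an independent uniform bit, seen by its two endpoints. Let $e(\mathcal P)$ be the number of edges that join different cells of $\mathcal P$.

**Corollary 2.** *In the PIN model with $Z$ constant, $T=[m]$ and all exponents equal to $E$, the pair $(R,E)$ is strictly achievable iff $(|\mathcal P|-1)R+|\mathcal P|E\le e(\mathcal P)$ for all $\mathcal P$. The largest exponent is half the edge connectivity. For the complete graph,*
$$C(E)=\frac m2-\frac m{m-1}E,\qquad 0\le E\le\frac{m-1}2.$$

*Proof.* Here $\eta\equiv0$ and $\mathrm{TC}(\mathcal P)=\mathrm{DTC}(\mathcal P)=e(\mathcal P)$, which gives the first claim. If the edge connectivity is $c$, then $e(\mathcal P)\ge c|\mathcal P|/2$, with equality at a minimum cut. This gives the second claim. For the complete graph, $\mathbf I(X_{[m]})=m/2$ [4] and $c=m-1$. Both endpoints of the stated segment are thus achievable, and the region is convex. The constraint for $\mathcal S$ shows that the segment is optimal. ∎

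## Appendix A

Here we prove Lemma 3. The argument is the moment method used for upper tails of subgraph counts in [21]. Choose all values of all the maps $f_i$ independently and uniformly, and fix a configuration and $a,b$.

Consider the pairs $(x,y)$ of types $Q,Q'$ that agree exactly on $W$. Each involves the distinct *points* $(i,x_i)$, $i\in B$, and $(i,y_i)$, $i\in V\setminus W$. The pair is counted in $N=N(a,b)$ only if $f$ takes a prescribed value at each of its points.

Condition on $l$ given pairs being counted. This fixes $f_i$ at no more than $2l$ points for each $i$, and leaves all other values independent and uniform. Classify a further pair by:

- the set $S\subseteq B$ of indices of its $x$-points that are fixed;
- the set $S'\subseteq V\setminus W$ of indices of its $y$-points that are fixed;
- the values $x_S$ and $y_{S'}$.

There are at most $(2l+1)^{2m}$ classes. A pair in such a class is counted with conditional probability at most $2^{-nv}$, where
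$$v=r(B\setminus S)+r\bigl(V\setminus(W\cup S')\bigr).$$
Put $A=S'\cup(S\cap W)$, so that $y_A$ is determined by the class. Recall that at most $2^{nH_Q(X_B|X_S)}$ sequences of type $Q$ extend a given $x_S$, and similarly for $Q'$.

If $A=\emptyset$, then $S'=\emptyset$. Choose first $x$, given $x_S$, and then $y$, given $y_W=x_W$. The expected number of counted pairs in the class is at most $2^{n\theta}$, with
$$\theta=g_Q(B)-g_Q(S)+g_{Q'}(V)-g_{Q'}(W).$$

If $A\ne\emptyset$, choose first $y$, given $y_A$, and then $x$, given $x_{W\cup S}$. Since also $v=r(V\setminus A)+r(B\setminus(W\cup S))$, the same bound holds with
$$\theta=g_Q(B)-g_Q(W\cup S)+g_{Q'}(V)-g_{Q'}(A).$$

In both cases $2^{n\theta}\le\mu\triangleq2^{n(g_Q(B)-\psi)}$. Expand $N^d$ as a sum over $d$-tuples of pairs, and apply this bound to one pair at a time. We obtain
$$\mathbb E[N^d]\le\bigl((2d+1)^{2m}\mu\bigr)^d.$$
With $d=n^2$, Markov's inequality gives
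$$\Pr\bigl[N>2(2n^2+1)^{2m}\mu\bigr]\le2^{-n^2}.$$
There are only $2^{O(n)}$ choices of the configuration and of $(a,b)$, so a union bound proves the lemma. ∎
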